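\documentclass[a4paper,USenglish,cleveref]{lipics-v2021}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

\title{Large Submodularity Gaps on Instances That Are Easy Online}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Online algorithms}
\keywords{Submodularity gap, Steiner tree, facility location, competitive ratio}
\hideLIPIcs
\nolinenumbers

\begin{document}
\maketitle

\begin{abstract}
The submodularity gap of an instance is the best factor within which a submodular function of the requests approximates the optimal cost. B\"ohm, Byrka, Lewandowski and Marcinkowski derived large gaps from online lower bounds and asked whether one can argue in reverse. For two problems, we determine what lower bound on the competitive ratio of a fixed instance follows from its gap.

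For Steiner Tree, no super-constant bound follows. For infinitely many $n$ we give an $n$-vertex graph with gap $\Theta(\log n/\log\log n)$ on which the greedy online algorithm is $O(1)$-competitive. No graph has a gap above $O(\log n)$. For Uncapacitated Facility Location with equal opening costs and arbitrarily many clients per point, gap $\gamma$ forces a randomized competitive ratio of $\Omega(\log\gamma/\log\log\gamma)$, and Hamming graphs show that this is tight. Our gap lower bounds come from a single inequality for submodular functions, which also gives a gap of $\Omega(D/\log D)$ for Steiner Tree on the $D$-dimensional hypercube.
\end{abstract}

\section{Introduction}

The optimal cost of serving a set of requests is seldom a submodular function of that set. B\"ohm, Byrka, Lewandowski and Marcinkowski~\cite{BBLM} introduced the \emph{submodularity gap} to measure how far it is from being one. They showed that the worst gap is $\Theta(\log n)$ for Steiner Tree on $n$ points, and $\Omega(\log n/\log\log n)$ for Uncapacitated Facility Location (UFL) with $n$ clients.

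Both lower bounds use instances that were designed to defeat online algorithms. This paper studies whether that is necessary: must an instance with a large submodularity gap be hard online?

\subsection{Motivation}

Some inventory and facility location problems have $O(\log\log n)$-approximations when groups of requests have submodular costs~\cite{Abbasi,BO}. Such guarantees carry over to another cost function once a good submodular proxy for it is available. Since good proxies do not always exist, one would like to recognize the instances that lack them.

The examples of~\cite{BBLM} suggest online hardness as the criterion. That paper uses bipartite matching to show that an online lower bound need not produce a gap. It ends by asking about the opposite direction, that is, whether bounds on the gap yield bounds on the competitive ratio. We answer this question for lower bounds on a fixed instance, for Steiner Tree and for UFL with equal opening costs. The two answers differ.

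\subsection{Formal statement}

\runin{Steiner Tree.} An instance is a connected graph with positive edge lengths and a root $r$. Its shortest-path metric is denoted by $d$. For a set $S$ of vertices, $c(S)$ is the least length of a tree containing $S\cup\{r\}$.

\runin{Uncapacitated Facility Location.} An instance is a finite metric space $(X,d)$ with a nonempty set $F\subseteq X$ of facilities. In this paper all facilities of an instance have the same positive opening cost. For a multiset $S$ of clients in $X$, $c(S)$ is the least sum of the opening costs and the distances from clients to their open facilities. To treat $c$ as a set function we use the ground set $X\times[M]$, which provides $M$ potential clients per point.

\runin{Submodularity gap.} A set function $g$ is \emph{submodular} if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B$. The \emph{gap} of $c$ is the least $\lambda$ for which some submodular $g$ satisfies $c\le g\le\lambda c$. The gap of an instance is that of its cost function. For UFL we take the supremum over $M$.

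\runin{Competitive ratio of an instance.} An online algorithm knows the instance and receives requests one at a time. It must connect each terminal to the root, or assign each client to an open facility, on arrival. All decisions are irrevocable, and any number of clients may arrive at a point. The algorithm is \emph{$\rho$-competitive} if its expected cost on every fixed sequence is at most $\rho$ times the optimum, with no additive constant. The \emph{competitive ratio of the instance} is the infimum of such $\rho$ over randomized algorithms.

\subsection{Relation with online algorithms}

The \emph{greedy} algorithm for Steiner Tree joins each new terminal to the current tree by a shortest path. Imase and Waxman~\cite{IW} proved that it is $O(\log n)$-competitive and gave a matching lower bound on diamond graphs. For online UFL, introduced by Meyerson~\cite{Meyerson}, Fotakis~\cite{Fotakis} proved the tight bound $\Theta(\log n/\log\log n)$, with a lower bound on hierarchically separated trees. The gap lower bounds of~\cite{BBLM} are proved on these two families and have the same order as the online bounds. Their $O(\log n)$ upper bound for Steiner Tree uses random tree embeddings~\cite{FRT}.

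Both families accumulate their hardness over many distance scales, and online hardness requires this. On an unweighted graph of diameter $D$, the terminals whose greedy cost lies in $[2^i,2^{i+1})$ cost $O(1)$ times the optimum in total, by the packing argument of Alon and Azar~\cite{AA}. So greedy is $O(\log D)$-competitive there. We will see that the gap can be linear in $D$.

For general subadditive functions, polynomial gaps are known~\cite{Sketch}, and simple proxies for such functions have been used to design online algorithms~\cite{Ezra}. Those lower bounds do not concern the metric costs studied here.

\subsection{Our results}

Our main result is that, for Steiner Tree, no function of the competitive ratio bounds the gap.

\begin{theorem}\label{thm:main}
For infinitely many $n$ there is an $n$-vertex Steiner Tree instance with all nonzero distances in $[1,2\Delta]$, where $\Delta=\Theta(\log n/\log\log n)$, such that
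\begin{romanenumerate}
\item its submodularity gap lies between $\Delta/80$ and $\Delta$, and
\item the greedy algorithm is $O(1)$-competitive on it, however ties are broken.
\end{romanenumerate}
\end{theorem}

This gap is within a factor $O(\log\log n)$ of the largest possible on $n$ vertices. In terms of the ratio between the largest and smallest distance it is optimal up to a constant: no proxy does essentially better than charging every terminal its distance to the root. The method also applies to familiar graphs, where the gap turns out to be exponentially larger than the competitive ratio.

\begin{theorem}\label{thm:cube}
Steiner Tree has gap $\Theta(L)$ on the Hamming graph $[4L^2]^L$, and gap $\Omega(D/\log D)$ on the hypercube $\{0,1\}^D$, for any choice of root.
\end{theorem}

For UFL, a large gap does imply online hardness, and we find the exact order of the implication.

\begin{theorem}\label{thm:ufl}
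Consider UFL with equal opening costs and arbitrarily many clients per point.
\begin{romanenumerate}
\item An instance with competitive ratio $\rho$ has gap $\gamma\le(2\rho)^{O(\rho)}$. Thus $\rho=\Omega(\log\gamma/\log\log\gamma)$ for large $\gamma$.
\item For infinitely many $n$ there is an $n$-point instance with $\gamma=\Theta(\log n/\log\log n)$ and $\rho=O(\log\gamma/\log\log\gamma)$. The gap has this order already with one potential client per point.
\end{romanenumerate}
\end{theorem}

Part (ii) attains the UFL gap of~\cite{BBLM} on instances whose competitive ratio is only $O(\log\log n/\log\log\log n)$.

We build on several earlier ideas. The graph of \Cref{thm:main} is a hypergraph version of the randomly twisted hypercube of Dudek et al.~\cite{Dudek}. Such a version is suggested, for other purposes, by Benjamini et al.~\cite{BDGZ}. Our key inequality, \Cref{lem:key}, can be viewed as a robust form of the dimension bound for tensor codes. Its telescoping step resembles the use of the chain rule in correlation rounding~\cite{RT}. In \Cref{sec:ufl} we use Meyerson's algorithm, together with Fotakis's analysis of it and Fotakis's adversary.

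\section{Submodularity Gap for Steiner Tree}\label{sec:gap}

All our gap lower bounds use the following structure. Fix integers $L\ge8$, $q\ge4L^2$ and $m\ge1$. Let $V=[m]\times[q]^L$, and call its elements $x=(x_0,x_1,\dots,x_L)$ \emph{points}. For $0\le j\le L$, a \emph{block of level $j$} is a set of $mq^j$ points obtained by fixing $x_{j+1},\dots,x_L$. Any two blocks are nested or disjoint. A block $B$ of level $j\ge1$ splits into \emph{children} $B^1,\dots,B^q$ according to $x_j$.

A \emph{line system} partitions every block of level $j\ge1$ into \emph{lines of level $j$}, each containing exactly one point of each child. For a line $\ell$ of $B$, we write $\ell(a)$ for its point in $B^a$. The axis-parallel lines form one line system, but the lines of different levels need not be related.

\runin{The graph $G_L$.} Let $L\ge128$ be a multiple of $8$, and set
\[
q=4L^2,\qquad m=q^L,\qquad \Delta=L/8 .
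\]
For every block $B$ of level $j\ge1$, create $|B|/q$ new vertices, called \emph{hubs of level $j$}. Join these hubs to each child of $B$ by a perfect matching of edges of length $1$. Call the resulting bipartite graph $G^\circ$. Points have degree $L$, hubs have degree $q$, and the neighborhoods of the hubs form a line system. The graph $G_L$ is $G^\circ$ together with a root $r$, which is joined to every vertex by an edge of length $\Delta$.

The number of vertices satisfies $q^{2L}\le n\le2q^{2L}$, so $\Delta=\Theta(\log n/\log\log n)$. This section works for all choices of the matchings. We will choose them in \Cref{sec:online}.

\runin{Notation.} Our cost functions are monotone and satisfy $c(\emptyset)=0$. If $g$ is submodular and $c\le g\le\lambda c$, then $S\mapsto\min_{T\supseteq S}g(T)$ obeys the same bounds and is monotone. It is also submodular, as one sees by applying submodularity to two minimizers. We therefore assume that all proxies are monotone.

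Write $g(Y\mid C)=g(Y\cup C)-g(C)$. This quantity is nonnegative and nonincreasing in $C$. For $x\in Y$ we have $g(Y\mid C)-g(x\mid C)=g(Y\mid C\cup\{x\})$, and hence
\begin{equation}\label{eq:drop}
g(x\mid C)-g(x\mid C')\le g(Y\mid C)-g(Y\mid C')\qquad\text{for } x\in Y,\ C\subseteq C'.
\end{equation}

We also use the standard \emph{packing bound}. Suppose that $|S|\ge2$ and that numbers $y_x\ge0$ satisfy $y_x+y_{x'}\le d(x,x')$ for distinct $x,x'\in S$. Then every tree containing $S$ has length at least $\sum_{x\in S}y_x$. Indeed, with edges viewed as segments, the open balls of radii $y_x$ are disjoint and the tree must leave each of them.

\subsection{Estimating the bound}

Suppose that any $L$ points of a line made the rest of the line free. Proceeding level by level, we would find $mL^L$ points that make all of $V$ free. A proxy only gives us small marginal costs, and the same induction then multiplies the error by about $L$ at every level. The next lemma avoids this by following a nested family of sets, over which the errors telescope.

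\begin{lemma}\label{lem:key}
Fix a line system on $V$. Let $g$ be monotone and submodular with $g(\emptyset)=0$. Suppose that $g(Y)\le\varepsilon L$ for every set $Y$ of at most $L$ points on a common line. Then there is a set $A\subseteq V$ such that, for a uniformly random point $x$,
\[
|A|\le mq^{3L/4}\qquad\text{and}\qquad \E_x\, g(x\mid A)\le4\varepsilon .
\]
\end{lemma}

\begin{proof}
Draw independent random sets $Q_1,\dots,Q_L\subseteq[q]$, each as follows. Choose $a_1,\dots,a_L\in[q]$ and $i\in[L]$ independently and uniformly, and take the set $\{a_1,\dots,a_{i-1}\}$. For a block $B$ of level $j$ and an integer $k\ge0$, put
\[
A_k(B)=\{y\in B:\ y_p\notin Q_p\text{ for at most $k$ indices }p\in[j]\},\qquad A_{-1}(B)=\emptyset .
\]
Let $B_j(x)$ be the block of level $j$ containing $x$, and define
\[
\mu_j(k)=\E\, g\bigl(x\mid A_k(B_j(x))\bigr),
\]
where $x$ is uniform and independent of the sets $Q_p$. Then $\mu_0(k)=0$ for $k\ge0$. Let $k_0=\lfloor L/4\rfloor$. We claim that
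\begin{equation}\label{eq:level}
\sum_{k=0}^{k_0}\bigl(\mu_j(k)-\mu_{j-1}(k)\bigr)\le\varepsilon\qquad\text{for every }j\in[L].
\end{equation}

Fix $j$, and let $a_1,\dots,a_L,i$ be the variables that define $Q_j$. Independently choose a uniform line $\ell$ of level $j$, and let $B$ be its block. For $k\ge0$ and $0\le s\le L$, set
\[
C_{k,s}=\bigcup_{a\in[q]}A_{k-1}(B^a)\ \cup\ A_k(B^{a_1})\cup\dots\cup A_k(B^{a_s}).
\]
These sets do not depend on $i$, and they form a single chain
\begin{equation}\label{eq:chain}
\emptyset=C_{0,0}\subseteq\dots\subseteq C_{0,L}\subseteq C_{1,0}\subseteq\dots\subseteq C_{1,L}\subseteq C_{2,0}\subseteq\cdots .
\end{equation}
The point $x=\ell(a_i)$ is uniform in $V$ and independent of $Q_1,\dots,Q_j$. Moreover $C_{k,i-1}=A_k(B)$, while $C_{k,i}\supseteq A_k(B^{a_i})=A_k(B_{j-1}(x))$. Therefore
\[
\mu_j(k)-\mu_{j-1}(k)\le\E\bigl[g(x\mid C_{k,i-1})-g(x\mid C_{k,i})\bigr].
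\]
Apply \eqref{eq:drop} with $Y=\{\ell(a_1),\dots,\ell(a_L)\}$, which does not depend on $i$ either. Averaging over $i$ bounds the left side of \eqref{eq:level} by
\[
\frac1L\,\E\sum_{k=0}^{k_0}\sum_{s=1}^{L}\bigl[g(Y\mid C_{k,s-1})-g(Y\mid C_{k,s})\bigr].
\]
Along the chain \eqref{eq:chain}, the value $g(Y\mid\cdot)$ starts at $g(Y)\le\varepsilon L$, never increases and stays nonnegative. So the double sum is at most $\varepsilon L$, which proves \eqref{eq:level}.

Summing over $j$ gives $\sum_{k=0}^{k_0}\mu_L(k)\le\varepsilon L$. As $\mu_L(k)$ is nonincreasing in $k$, we get $\mu_L(k_0)\le\varepsilon L/(k_0+1)\le4\varepsilon$. Thus some outcome of $A=A_{k_0}(V)$ satisfies the second inequality of the lemma. A point of $A$ is specified by its coordinate $y_0$, its set of at most $k_0$ exceptional indices, and the values of its other coordinates. Hence $|A|\le m\,2^Lq^{k_0}L^L\le mq^{3L/4}$, because $2L\le q^{1/2}$.
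\end{proof}

Given $A$, a random sample much larger than $A$ has a small proxy cost per point. If balls are small, such a sample is still well separated, so its true cost is large. We state this in a form that will also serve in \Cref{sec:ufl}.

\begin{lemma}\label{lem:gap}
Let $V$ carry a line system and a metric $d$. Let $c$ be a monotone function on subsets of $V$ with $c(\emptyset)=0$, and let $w,\Delta>0$. Suppose that
\begin{alphaenumerate}
\item $c(Y)\le wL$ for every set $Y$ of at most $L$ points on a common line;
\item every open ball of radius $\Delta$ contains at most $q^{L/8}$ points;
\item $c(S)\ge\Delta|S|/2$ whenever $|S|\ge2$ and all distances within $S$ are at least $\Delta$.
\end{alphaenumerate}
Then the gap of $c$ is at least $\Delta/(40w)$.
\end{lemma}

\begin{proof}
Let $g$ be a proxy with $c\le g\le\lambda c$, and take $A$ from \Cref{lem:key} with $\varepsilon=\lambda w$. Let $N$ be the set of $t=\lfloor mq^{7L/8}/2\rfloor$ independent uniform samples $z_1,\dots,z_t$. Since $q^{L/8}\ge4L$, we have $t\ge L|A|$ and $t\ge4$. Condition (a) for singletons gives $g(A)\le\lambda wL|A|\le\lambda wt$, so
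\[
\E g(N)\le g(A)+\sum_{i=1}^t\E g(z_i\mid A)\le5\lambda wt .
\]
By (b), each sample is at distance at least $\Delta$ from all other samples with probability at least $1/2$. If $I$ samples have this property, then $c(N)\ge\Delta(I-1)/2$ by (c). Hence $\E c(N)\ge\Delta(t/2-1)/2\ge\Delta t/8$. Comparing the two estimates gives $\lambda\ge\Delta/(40w)$.
\end{proof}

For Steiner Tree, condition (c) is the packing bound. Restricting the ground set cannot increase the gap, so it remains to check (a) and (b).

\begin{proof}[Proof of \Cref{thm:main}(i)]
Connecting through the hub of the line gives $c(Y)\le\Delta+L$, so (a) holds with $w=2$. Paths shorter than $\Delta$ stay in $G^\circ$. An open ball of radius $\Delta$ therefore has at most $1+q+\dots+q^{\Delta-1}\le q^{L/8}$ vertices. By \Cref{lem:gap} the gap is at least $\Delta/80$. The proxy $g(S)=\Delta\,|S\setminus\{r\}|$ shows that it is at most $\Delta$.
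\end{proof}

\begin{proof}[Proof of \Cref{thm:cube}]
In the Hamming graph, two points are joined by a unit edge when they differ in one coordinate. Take $m=1$, $q=4L^2$, the axis-parallel lines, and $\Delta=L/16$. Lines are cliques and the diameter is $L$, so (a) holds with $w=2$. At most $(Lq)^i\le q^{2i}$ points lie within distance $i$ of a given point, which gives (b). The gap is thus at least $L/1280$. The proxy $L\,|S\setminus\{r\}|$ shows that it is at most $L$.

For the hypercube with $D$ large, let $b=\lceil2\log_2(2D)\rceil$, $q=2^b$ and $L=\lfloor D/b\rfloor$. Take a subcube of dimension $bL$ through the root, and identify it with $[q]^L$ by grouping the coordinates. Axis-parallel lines have diameter $b$, so (a) holds with $w=2b$. Let $\Delta=bL/100$. The binary entropy of $1/100$ is less than $1/8$, so a ball of radius $\Delta$ in the subcube has at most $2^{bL/8}=q^{L/8}$ points. The gap is at least $L/8000=\Omega(D/\log D)$.
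\end{proof}

\section{Realising a constant competitive ratio for the Steiner Tree problem}\label{sec:online}

We now choose the matchings of $G_L$ so that greedy performs well. Greedy can waste length only by closing cycles with the optimal tree. For random matchings, such cycles are hard to close in a block of which the two trees occupy a small fraction. In a block of which they occupy a large fraction, there is little room for well separated terminals. We will combine these two effects.

For a nonempty set $W$ of points and a point $u$, define the \emph{sparsity} of $W$ at $u$ as
\[
\sigma_W(u)=\min_{B}\ \log_q\frac{|B|}{|W\cap B|},
\]
where $B$ ranges over the blocks that contain $u$ and meet $W$. Each edge $e$ of $G^\circ$ has exactly one endpoint that is a point, which we denote by $p(e)$. The next lemma is a weighted form of the usual first-moment argument that small subgraphs of a random graph have few cycles.

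\begin{lemma}\label{lem:sparse}
The matchings can be chosen so that the following holds. Let $H$ be any subgraph of $G^\circ$, let $W$ be its set of points, and let $F$ be a spanning forest of $H$ with $\kappa$ trees. (The forest need not be maximal.) Then
\[
\sum_{e\in E(H)\setminus E(F)}\bigl\lfloor\sigma_W(p(e))\bigr\rfloor\le12L\kappa+16|E(H)| .
\]
\end{lemma}

\begin{proof}
Choose all matchings independently and uniformly. Number the edges at a point by their levels, and the edges at a hub by the children they lead to.

A \emph{script} is a finite sequence of instructions for a walker, the first of which is a jump. A \emph{jump} places the walker at a specified vertex. A \emph{move} $(a,z)$, with $a\in[q]$ and an integer \emph{stake} $z\ge0$, makes it traverse edge number $a$. The script \emph{succeeds} if all edge numbers used are valid and, at every move with $z\ge1$:
\begin{itemize}
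\item the walker is at a hub whose edge number $a$ has not yet been traversed in either direction;
\item at most a fraction $q^{-z}$ of the corresponding child block has been visited; and
\item the edge leads to a point that has already been visited.
\end{itemize}
Reveal edges as they are traversed, and suppose that the first two conditions hold. The endpoint is then uniform among the points of the child whose edge in this matching is unrevealed. All the excluded points have been visited, so the third condition has conditional probability at most $q^{-z}$. A script of total stake $Z$ therefore succeeds with probability at most $q^{-Z}$.

Give each jump the weight $q^{-3L}$ and each move $(a,z)$ the weight $q^{-2-z/2}$. The weights of all instructions sum to at most $2q^{-L}+2/q\le1/3$. If the weight of a script is the product over its instructions, all scripts together thus weigh at most $1/2$. A script with $J$ jumps, $R$ moves and total stake $Z\ge6LJ+4R$ has weight $q^{-3LJ-2R-Z/2}\ge q^{-Z}$. By the union bound, we can fix matchings for which every successful script has
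\begin{equation}\label{eq:script}
Z<6LJ+4R .
\end{equation}

Given $H$ and $F$, we write a script in two rounds. In the first round we jump to each tree of $F$ and tour it with zero stakes, using each edge twice. This visits all of $H$. The second round repeats the tours. When it first reaches a hub, it traverses each edge $e\in E(H)\setminus E(F)$ at that hub with stake $\lfloor\sigma_W(p(e))\rfloor$, and returns with stake zero.

Each such $e$ is untraversed until then, and $p(e)$ has been visited. The child in question is a block containing $p(e)$, and only points of $W$ are ever visited. So the second condition follows from the definition of $\sigma_W$, and the script succeeds. It has $J=2\kappa$ and $R\le4|E(H)|$, and \eqref{eq:script} gives the claim.
\end{proof}

Fix these matchings. For a point $u$, let $N_i(u)$ be the set of points reachable from $u$ in $G^\circ$ by at most $2i$ edges, using only hubs of levels $1$ and $2$. This set lies in the block of level $2$ that contains $u$.

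\begin{lemma}\label{lem:growth}
For every point $u$ and every integer $0\le i\le L/4$, we have $|N_i(u)|\ge q^{i/2}$.
\end{lemma}

\begin{proof}
Let $H$ be a connected subgraph of $G^\circ$ whose point set $W$ has $1\le|W|\le q^{L/2}$. Every block has at least $q^L$ points, so $\sigma_W\ge L/2$. \Cref{lem:sparse} gives $(|E(H)|-|V(H)|+1)L/2\le12L+16|E(H)|$. As $L\ge128$, it follows that
\begin{equation}\label{eq:small}
|V(H)|\ge\tfrac34|E(H)|-24 .
\end{equation}

Write $N_i=N_i(u)$. We have $|N_0|=1$ and $|N_1|\ge q$. Let $1\le i<L/4$, so that $|N_{i+1}|\le(2q)^{i+1}\le q^{L/2}$. Let $\eta$ be the number of hubs of levels $1$ and $2$ adjacent to $N_i$. These hubs and $N_i$ span a connected graph with $2|N_i|$ edges, so \eqref{eq:small} gives $\eta\ge|N_i|/2-24\ge|N_i|/4$. The same hubs and $N_{i+1}$ span a connected graph with $q\eta$ edges. Using \eqref{eq:small} again,
\[
|N_{i+1}|\ge\bigl(\tfrac34q-1\bigr)\eta-24\ge q\eta/2\ge q|N_i|/8\ge q^{1/2}|N_i| .\qedhere
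\]
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}(ii)]
Let $U$ be an optimal tree in $G_L$, of length $\OPT$, and let $T$ be the final greedy tree, of length $\ALG$. Let $x_1,x_2,\dots$ be the terminals for which greedy pays a positive amount. In step $t$ it buys a path $P_t$ from $x_t$ to its current tree, of length $\delta_t\in\{1,\dots,\Delta\}$. The paths are edge-disjoint, and each is either a root edge or a path in $G^\circ$. We have
\begin{equation}\label{eq:sep}
d(x_t,r)\ge\delta_t\qquad\text{and}\qquad d(x_s,x_t)\ge\delta_t\quad\text{for }s<t .
\end{equation}

Let $H=(U\cup T)-r$ and let $W$ be its set of points, so $|W|\le\OPT+\ALG$. If $W$ is empty, both trees consist of root edges and $\ALG=\OPT$. Otherwise define, for every vertex $v$,
\[
\varphi(v)=\min_{u\in V}\bigl(\sigma_W(u)+d(u,v)\bigr).
\]
The function $\varphi$ is $1$-Lipschitz. Put $K=400$. We divide the steps into four classes, the last three of which contain only steps with $K\le\delta_t<\Delta$. Whenever we use the packing bound, we include the root with radius $0$.

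\runin{Extreme steps: $\delta_t<K$ or $\delta_t=\Delta$.} There are at most $\OPT$ steps, since the $x_t$ are distinct non-root vertices of $U$. By \eqref{eq:sep}, the packing bound applies with radii $\Delta/2$ to the steps with $\delta_t=\Delta$. This class costs at most $(K+2)\OPT$.

\runin{Crowded steps: $\varphi(x_t)\le\delta_t/K$.} Consider those with a fixed value $\delta_t=\delta$. Each has a point $u_t$ with $\sigma_W(u_t)\le\delta/K$ and $d(u_t,x_t)\le\delta/K$. By \eqref{eq:sep}, these points are more than $\delta/2$ apart. The sets $N_{\lfloor\delta/8\rfloor}(u_t)$ are therefore disjoint, and each has at least $q^{\delta/16-1/2}$ points by \Cref{lem:growth}.

Each $u_t$ lies in a block $B$ with $|B|\le q^{\delta/K}|W\cap B|$. The maximal blocks with this property are disjoint, so their total size is at most $q^{\delta/K}|W|$. Enlarge those of level below $2$ to blocks of level $2$. This multiplies the total size by at most $q^2$, and the resulting blocks contain all the sets $N_{\lfloor\delta/8\rfloor}(u_t)$. As $\delta\ge400$ and $q\ge2^{16}$, the number of steps considered is at most
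\[
q^{5/2+\delta/K-\delta/16}\,|W|\le q^{-\delta/32}|W|\le2^{-\delta/2}|W| .
\]
The whole class costs at most $|W|\sum_{\delta\ge400}\delta2^{-\delta/2}\le(\OPT+\ALG)/4$.

\runin{Balanced steps: $\delta_t/K<\varphi(x_t)<K\delta_t$.} For two such steps $s<t$, the Lipschitz property and \eqref{eq:sep} give
\[
\delta_s<K\varphi(x_s)\le K\bigl(K\delta_t+d(x_s,x_t)\bigr)\le(K^2+K)\,d(x_s,x_t).
\]
Thus $\delta_s+\delta_t\le(K^2+K+1)\,d(x_s,x_t)$. One application of the packing bound covers all scales, and the class costs at most $(K^2+K+1)\OPT$.

\runin{Sparse steps: $\varphi(x_t)\ge K\delta_t$.} We first define a spanning forest $F$ of $H$. Orient every path $P_t$, of any class, away from $x_t$. Start with $U-r$. For each vertex $v$ of $T$ outside $U$, take the step $t$ in which $v$ joined $T$, and add the edge of $P_t$ that enters $v$. This edge exists because $x_t\in U$. Taken in order, each added edge attaches one new vertex. So $F$ is a forest with $\kappa$ trees, where $\kappa$ is the degree of $r$ in $U$. Note that $\Delta\kappa+|E(H)|\le\OPT+\ALG$.

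A sparse step adds $\delta_t$ new vertices to $T$. The steps whose new vertices all lie in $U$ cost at most $\OPT$ in total. In any other sparse step, let $v$ be the last new vertex of $P_t$ outside $U$, and let $e_t$ be the edge of $P_t$ leaving $v$. This edge is not in $U$. It was not added to $F$ either, since it enters a vertex of $U$ or of the earlier greedy tree. The edges $e_t$ are therefore distinct elements of $E(H)\setminus E(F)$. By the definition of $\varphi$,
\[
\sigma_W(p(e_t))\ge\varphi(x_t)-\delta_t\ge(K-1)\delta_t ,
\]
and the right side is an integer. By \Cref{lem:sparse} and $L=8\Delta$, these steps satisfy
\[
(K-1)\sum\delta_t\le96\Delta\kappa+16|E(H)|\le96(\OPT+\ALG).
\]
The class costs at most $\OPT+(\OPT+\ALG)/4$.

\smallskip
Adding the four classes gives $\ALG\le(K^2+2K+4)\OPT+(\OPT+\ALG)/2$, that is, $\ALG\le(2K^2+4K+9)\OPT$.
\end{proof}

\section{Submodularity Gap for Uncapacitated Facility Location}\label{sec:ufl}

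We begin with the example, and then show that its trade-off cannot be improved.

\begin{proof}[Proof of \Cref{thm:ufl}(ii)]
Take the Hamming graph $[q]^L$ with $q=4L^2$, and place a facility of cost $L$ at every point. Then $L=\Theta(\log n/\log\log n)$. We apply \Cref{lem:gap} with $\Delta=L/16$ and one potential client per point. Opening one facility on the line gives (a) with $w=2$, and (b) was checked in the proof of \Cref{thm:cube}. For (c), every client either pays at least $\Delta/2$ for its connection, or is the only client within distance less than $\Delta/2$ of its facility. Hence $\gamma\ge L/1280$. Charging $L$ for each occupied point shows that $\gamma\le L$ for every $M$.

For the online bound we use Meyerson's algorithm~\cite{Meyerson}, analyzed as in~\cite{Fotakis}. A client at distance $\delta$ from the open facilities opens a facility at its own location with probability $p=\min\{1,\delta/L\}$. It then connects to the nearest open facility. Its expected cost is at most $2pL\le2\delta$.

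Let $\alpha=\lceil\log L/\log\log L\rceil$, and fix a facility $o$ of an optimal solution. Divide its clients into rings, according to whether their distance to $o$ is $0$ or lies in $[\alpha^i,\alpha^{i+1})$. There are $O(\log_\alpha L)=O(\alpha)$ rings. In one ring, consider the clients up to and including the first that opens a facility. The expected sum of their probabilities $p$ is at most $1$, so their expected cost is at most $2L$. Every later client $x$ of the ring has $\delta\le(1+\alpha)d(x,o)$. Summing over the rings and over $o$ shows that the algorithm is $O(\alpha)$-competitive.
\end{proof}

\subsection{Estimating the bound}

We now prove \Cref{thm:ufl}(i). Scale the instance so that the opening cost is $1$, and set
\[
h=\lfloor6\rho\rfloor+2,\qquad \Gamma=(4h+4)^h,\qquad \Lambda=h\Gamma .
\]
We first consider clients located in $F$. Their optimal cost does not change if $d$ is replaced by $d'=\min\{d,1\}$, since a client can open its own facility. Distances and diameters below refer to $d'$ unless stated otherwise.

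Call a subset of $F$ \emph{$0$-splittable} if it is nonempty. Call it \emph{$j$-splittable} if it contains two disjoint $(j-1)$-splittable sets $Z_0,Z_1$, called its \emph{parts}, each of diameter at most $d'(Z_0,Z_1)/h$. This is the structure needed by the adversary of Fotakis~\cite{Fotakis}.

\begin{lemma}\label{lem:adversary}
The set $F$ is not $h$-splittable.
\end{lemma}

\begin{proof}
Suppose that it is, and put $Z^0=F$. In phase $i=1,\dots,h$, let $\delta_i\in(0,1]$ be the distance between the parts of $Z^{i-1}$, and let $Z^i$ be one of these parts, chosen uniformly. Present $\lceil1/\delta_i\rceil\le2/\delta_i$ clients at one point of $Z^i$. A single facility in $Z^h$ serves each phase at cost at most $2/h$, so the optimum is at most $3$.

Let $R_i$ be the set of facilities at distance less than $\delta_i/2$ from $Z^i$. Then $R_{i+1}\subseteq R_i$, and the two possible values of $R_{i+1}$ are disjoint. Fix a deterministic algorithm and a phase $i<h$. If no facility of $R_i$ is open at the end of the phase, its clients have paid at least $1/2$ for connections. Otherwise, with conditional probability at least $1/2$, the set $R_i\setminus R_{i+1}$ contains an open facility. These sets are disjoint for different $i$, so the expected total cost is at least $(h-1)/2$. By averaging, the same holds for randomized algorithms. Thus $\rho\ge(h-1)/6$, contrary to the choice of $h$.
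\end{proof}

For $x,y\in F$, let $u(x,y)$ be the least $\delta$ such that some sequence in $F$ leads from $x$ to $y$ in steps of length at most $\delta$. This is an ultrametric, and $u\le d'$.

\begin{lemma}\label{lem:ultra}
We have $d'\le\Gamma u$.
\end{lemma}

\begin{proof}
Let $\beta=4h+4$ and $\delta>0$. We show by induction that a sequence with steps at most $\delta$, whose ends are at distance at least $\delta\beta^j$, forms a $j$-splittable set. The case $j=h$ and \Cref{lem:adversary} then give the claim.

The case $j=0$ is clear. For $j\ge1$, take the shortest prefix and the shortest suffix whose ends are at distance at least $\delta\beta^{j-1}$. Both are $(j-1)$-splittable. Each stays within distance $2\delta\beta^{j-1}$ of its end of the original sequence. Their diameters are thus at most $4\delta\beta^{j-1}$, and the distance between them is at least $(\beta-4)\delta\beta^{j-1}=4h\delta\beta^{j-1}$.
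\end{proof}

Round the positive values of $u$ up to integer powers of $\Lambda$. This gives an ultrametric $\hat u$ with $d'/\Gamma\le\hat u\le\Lambda d'$. Its distinct balls form a tree under inclusion, with root $F$ and with the singletons as leaves. Define the \emph{rank} (or Strahler number) of a leaf to be $0$. The rank of an internal node is the largest rank of a child, increased by one if at least two children attain it.

\begin{lemma}\label{lem:rank}
The root has rank less than $2h$.
\end{lemma}

\begin{proof}
By \Cref{lem:adversary}, it suffices to show that a node of rank at least $2j$ is $j$-splittable. Let $j\ge1$, and take a lowest descendant $Z$ of the same rank. It has two children of rank at least $2j-1$. Each of them has a child of rank at least $2j-2$, which is $(j-1)$-splittable by induction. Let $\Lambda^i$ be the $\hat u$-diameter of $Z$. The two grandchildren are at distance more than $\Lambda^{i-1}$ under $u$, and hence under $d'$. Their $d'$-diameters are at most $\Gamma\Lambda^{i-2}=\Lambda^{i-1}/h$, as required.
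\end{proof}

\begin{lemma}\label{lem:proxy}
Let $\hat c$ be the UFL cost of clients in $F$ under $\hat u$, with unit opening costs. There is a submodular $g$ with $\hat c\le g\le2h\hat c$.
\end{lemma}

\begin{proof}
Let every internal node select a child of largest rank. Following these selections from a node $Z$ leads to a leaf $f(Z)$. For $x\in F$, list the distinct values of $f$ on the way from $x$ to the root as $f_0(x)=x,f_1(x),\dots,f_k(x)$. The value changes only when we leave an unselected child, and then the rank increases. By \Cref{lem:rank}, the list has at most $2h$ entries.

A client at $x$ \emph{bids} $b(x,f_i(x))=\hat u(x,f_{i+1}(x))$ for $i<k$, and $b(x,f_k(x))=1$. Its other bids are zero. Define
\[
g(S)=\sum_{f\in F}\min\Bigl\{1,\ \sum_{x\in S}b(x,f)\Bigr\}.
\]
Each summand is submodular, and so is $g$.

To see that $\hat c\le g$, open the facilities whose bids total at least $1$. Assign each client to the first open facility on its list, which exists since the last one is open. Its connection cost is either zero or its bid for the preceding facility. That facility is closed, so the bid is counted in full in $g(S)$.

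For the upper bound, $g$ is subadditive, so we may assume that an optimal solution serves all of $S$ from one facility $o$. The facilities on the list of $o$ contribute at most $2h$. Suppose that $f_i(x)$ is not on that list, and let $Z$ be the lowest common ancestor of $x$ and $o$. Then $f_i(x)$ precedes $f(Z)$ on the list of $x$. Hence $f_{i+1}(x)\in Z$ and $b(x,f_i(x))\le\hat u(x,o)$. Altogether $g(S)\le2h+2h\sum_{x\in S}\hat u(x,o)=2h\hat c(S)$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:ufl}(i)]
For clients in $F$ we have $c\le\Gamma\hat c\le\Gamma\Lambda c$, and so $c\le\Gamma g\le2h\Gamma\Lambda c$. For general clients, let $\pi(x)$ be a facility nearest to $x$. Let $\pi(S)$ be the resulting multiset, and put $a(S)=\sum_{x\in S}d(x,\pi(x))$. Then $a(S)\le c(S)$, and the triangle inequality gives $|c(S)-c(\pi(S))|\le a(S)$. Consequently
\[
c(S)\le a(S)+\Gamma g(\pi(S))\le(1+4h\Gamma\Lambda)\,c(S).
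\]
The middle expression is submodular in $S$. Therefore $\gamma\le1+4h^2(4h+4)^{2h}$, which is $(2\rho)^{O(\rho)}$ since $h\le8\rho$.
\end{proof}

\section{Concluding remarks}

The two problems behave alike in the worst case, but differently instance by instance. For UFL with equal opening costs, a bounded competitive ratio forces the facilities to form an approximate ultrametric of bounded rank, and this yields a good proxy. For Steiner Tree, the gap can be almost as large as possible while greedy stays within a constant of the optimum. We have not tried to optimize that constant.

Our Steiner Tree bounds fall short of $\log n$ by a factor of $\log\log n$. The loss arises because a line must contain many points to amortize the cost of reaching it, so that each level multiplies the size of the instance by a power of $L$. We do not know whether a constant competitive ratio is compatible with a gap of $\Omega(\log n)$, or where between $D/\log D$ and $D$ the gap of the hypercube lies. It also remains to decide whether \Cref{thm:ufl}(i) extends to unequal opening costs.

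\end{document}
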